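# A Direct Analysis of Robust Multi-objective Learning with Mentor Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that watches a mentor choose among actions scored on $n$ objectives, and must then beat the mentor on every objective by the widest possible margin. Agarwal et al. (2014) showed that $m$ examples suffice to come within $O(\sqrt{\ln(n/\delta)/m})$ of the best margin with probability $1-\delta$. We give a short, self-contained proof of this theorem by bounding a negative moment of the weight of a single objective. The proof needs no regret bound and no online-to-batch conversion, and its only tail bound is Markov's inequality. We also derive a matching lower bound from the Cauchy–Schwarz inequality.

**Keywords:** multi-objective learning, apprenticeship learning, exponential weights

## 1. Introduction

We revisit *robust multi-objective learning*, a model due to Agarwal, Badanidiyuru, Dudík, Schapire and Slivkins (2014). A learner is shown a menu of actions, with the value of each action on each of several objectives. It is never told how to weigh the objectives against one another. Instead, it sees how a mentor fared on a sample of earlier menus. From this sample it must produce a decision rule, which is judged by its expected advantage over the mentor on the objective where that advantage is smallest.

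The main theorem of Agarwal et al. says that the learner can compete with all measurable decision rules, at a rate that is logarithmic in the number of objectives and does not involve the number of actions. Their proof first treats the case without a mentor. It invokes the regret bound of `Hedge` on the training sample, and passes between sample and distribution with two applications of Azuma's inequality, one for the learner and one for a nearly optimal rule. The general case then follows by a reduction, which requires an invariance lemma and an enlarged benchmark class.

**Our contributions.** We prove the theorem directly, without ever bounding the learner's performance on the training sample. The algorithm maintains a probability vector over the objectives. When an objective is served badly *in expectation*, its weight tends to grow, yet no weight can exceed one. A single four-line calculation makes this quantitative and replaces all of the steps above.

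We obtain the full statement, with an explicit constant. The algorithm is that of Agarwal et al., the benchmark includes all measurable rules, only the mentor's scores need be observed, and one output serves every confidence level. We also give a short proof of the lower bound, which shows in addition that the dependence on the confidence level is optimal.

**Organization of the paper.** Section 2 defines the model and states the results. Section 3 motivates our potential function and is not used in the proofs. Section 4 proves the main theorem, and Section 5 proves the lower bound.

**Related work.** Running multiplicative weights over objectives against a best-responding learner goes back to Syed and Schapire (2008) in apprenticeship learning, and builds on Freund and Schapire (1997, 1999). Similar dynamics appear in Agrawal and Devanur (2015) and Haghtalab et al. (2023). The shortest route we know to the theorem through existing results combines the best-response property with a high-probability guarantee for stochastic mirror descent (Nemirovski et al., 2009; see Haghtalab et al., 2023, Section 3, or Hu et al., 2026, Lemma 1). That guarantee is itself a deterministic regret bound followed by martingale concentration, so this route retains both main components of the original proof.

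The closest work in technique is that of Ene and Nguyen (2022) and Liu et al. (2023). They bound the moment generating function of a sum that includes the Bregman divergence to a comparator. For the entropy regularizer and a vertex of the simplex, this divergence is the negative logarithm of one weight, so our potential is of their type. Their analysis, which covers much more general problems, starts from the deterministic mirror descent inequality, separates the gradient from its noise, and applies a sub-Gaussian lemma. We avoid these steps by reading the weight update as an exact exponential moment over a random index, a device that Juditsky et al. (2008, Lemma 4.1) use for bounds in expectation. Applying Markov's inequality to an exponential potential in a matrix game goes back at least to Grigoriadis and Khachiyan (1995).

Our lower bound uses the noisy classification instances of Agarwal et al. Replacing Fano's inequality by a second-moment bound is a standard device (see, e.g., Guntuboyina, 2011).

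## 2. Problem formulation and main results

An *example* is a pair $(\mathbf R,\mathbf s)$. The *context matrix* $\mathbf R$ has entries in $[-1,1]$, one column for each of $n$ objectives, and one row for each available action. The number of rows is finite but may differ between examples. The *score vector* $\mathbf s\in[-1,1]^n$ records the mentor's payoffs. The learner receives $m$ independent examples $(\mathbf R_t,\mathbf s_t)$ from an unknown distribution $\mathcal D$.

This is the *relaxed feedback* model, the most general batch model of Agarwal et al. If the mentor's randomized action $\overline{\mathbf p}$ is observed, take $\mathbf s=\mathbf R^\top\overline{\mathbf p}$. If there is no mentor, take $\mathbf s=\mathbf 0$.

A *decision rule* $\mathbf p$ is a measurable map sending each context matrix to a probability vector over its rows. Its expected advantage over the mentor is the vector

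$$\boldsymbol\mu(\mathbf p)=\mathbb E_{(\mathbf R,\mathbf s)\sim\mathcal D}\big[\mathbf R^\top\mathbf p(\mathbf R)-\mathbf s\big]\in[-2,2]^n .$$

With $\mathbf q$ ranging over probability vectors on the objectives, and $\mathbf p$ over all decision rules, define

$$\mathtt{Perf}(\mathbf p)=\min_{\mathbf q}\ \mathbf q^\top\boldsymbol\mu(\mathbf p)=\min_i\ \mu_i(\mathbf p),\qquad \mathtt{Perf}^*=\sup_{\mathbf p}\ \mathtt{Perf}(\mathbf p).$$

**Main results.** The following is Theorem 1 of Agarwal et al., including its extension to relaxed feedback.

**Theorem 1** *Let $\hat{\mathbf p}$ be the output of Algorithm 1 below. For every distribution $\mathcal D$ and every $\delta\in(0,1)$,*

$$\Pr\left[\mathtt{Perf}(\hat{\mathbf p})\ge \mathtt{Perf}^*-12\sqrt{\tfrac1m\ln(n/\delta)}\right]\ge1-\delta .$$

The algorithm is not given $\delta$. Even a learner that is given $\delta$, and that sees the mentor's actions, cannot improve the rate.

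**Theorem 2** *Let $n\ge2$, $m\ge1$ and $\delta\in(0,\frac12]$. For every (possibly randomized) learner that observes the mentor's actions, there is an instance with two actions on which its output $\hat{\mathbf p}$ satisfies*

$$\Pr\left[\mathtt{Perf}(\hat{\mathbf p})\ge \mathtt{Perf}^*-\tfrac1{25}\min\left\{1,\sqrt{\tfrac1m\ln(n/\delta)}\right\}\right]<1-\delta .$$

Taking $\delta=\frac12$ recovers, up to constants, the lower bound that Agarwal et al. prove for even $n\ge10$ (their Lemma 6). Both bounds are truncated at a constant, as they must be, because payoffs are bounded.

## 3. Intuition: two shortcuts that do not work, and one that does

**Idea 1: take expectations.** Taking expectations in the regret bound of `Hedge` shows that $\mathbb E[\mu_i(\hat{\mathbf p})]$ is large for each $i$. This does not suffice, because the worst objective may depend on the sample. If $\boldsymbol\mu(\hat{\mathbf p})$ were $(1,-1)$ or $(-1,1)$ with equal probability, both coordinates would have mean zero, yet $\mathtt{Perf}(\hat{\mathbf p})$ would always be $-1$.

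**Idea 2: apply Markov's inequality to the total weight.** The usual potential for `Hedge` is the sum of the unnormalized weights. It controls the payoffs on the training examples, so a further argument is needed to reach $\boldsymbol\mu(\hat{\mathbf p})$. Moreover, with learning rate $\eta$ it yields an error term $\ln(1/\delta)/(\eta m)$. This is linear in $\ln(1/\delta)$ unless $\eta$ is tuned to $\delta$, which Theorem 1 does not allow.

**Following a single weight.** We instead take the normalized weight of one objective and raise it to a negative power $-k$. In each round, the expectation of this quantity shrinks according to the current rule's *expected* shortfall on that objective, so no passage from sample to distribution is needed. The exponent $k$ appears only in the analysis, so it may depend on $\delta$.

## 4. Robust multi-objective learning: algorithm and analysis

### 4.1. The algorithm

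We write out Algorithm 2 of Agarwal et al., with rescaled losses and an explicit learning rate. The $i$-th coordinates of $\mathbf q_t$ and $\boldsymbol\ell_t$ are denoted $q_t(i)$ and $\ell_t(i)$.

---

**Algorithm 1** (exponential weights with best responses)

**Given:** examples $(\mathbf R_1,\mathbf s_1),\dots,(\mathbf R_m,\mathbf s_m)$. Let $\eta=\sqrt{(\ln n)/m}$ and $\mathbf q_1=(\frac1n,\dots,\frac1n)$.

**For** $t=1,\dots,m$:

- **Respond** with the rule $\mathbf f_t$ that, given $\mathbf R$, plays the first action whose entry in $\mathbf R\mathbf q_t$ is largest.
- **Evaluate** it on the next example: $\boldsymbol\ell_t=\frac14\big(\mathbf R_t^\top\mathbf f_t(\mathbf R_t)-\mathbf s_t\big)\in[-\frac12,\frac12]^n$.
- **Update** the weights: $q_{t+1}(i)=q_t(i)\,e^{-\eta\ell_t(i)}\big/\sum_j q_t(j)\,e^{-\eta\ell_t(j)}$.

**Output** $\hat{\mathbf p}=\frac1m\sum_{t=1}^m\mathbf f_t$.

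---

### 4.2. Proof of Theorem 1

The rule $\mathbf f_t$ maximizes the $\mathbf q_t$-weighted payoff in every context. Hence $\mathbf q_t^\top\boldsymbol\mu(\mathbf f_t)\ge\mathbf q_t^\top\boldsymbol\mu(\mathbf p)\ge\mathtt{Perf}(\mathbf p)$ for every rule $\mathbf p$, and so

$$\mathbf q_t^\top\boldsymbol\mu(\mathbf f_t)\ge\mathtt{Perf}^*. \tag{1}$$

For $n=1$ this already proves the theorem, so let $n\ge2$. Put $\lambda=\sqrt{\ln(n/\delta)/m}$ and $k=\lambda/\eta\ge1$. We may assume $\lambda\le1$, since $\mathtt{Perf}$ takes values in $[-2,2]$.

Fix an objective $i$, and let $d_t=\frac14\big(\mathtt{Perf}^*-\mu_i(\mathbf f_t)\big)$ be the scaled shortfall of $\mathbf f_t$ on it. Write $\mathbb E_t$ for expectation given the first $t-1$ examples. These examples determine $\mathbf q_t$, $\mathbf f_t$ and $d_t$. The $t$-th example is independent of them, so $\mathbb E_t[\boldsymbol\ell_t]=\frac14\boldsymbol\mu(\mathbf f_t)$. Therefore

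$$
\begin{aligned}
\mathbb E_t\left[\Big(\frac{q_t(i)}{q_{t+1}(i)}\Big)^{k}\right]
&=\mathbb E_t\left[\Big(\sum\nolimits_j q_t(j)\,e^{\eta(\ell_t(i)-\ell_t(j))}\Big)^{k}\right] &&(2)\\
&\le\mathbb E_t\left[\sum\nolimits_j q_t(j)\,e^{\lambda(\ell_t(i)-\ell_t(j))}\right] &&(3)\\
&\le1+\tfrac{\lambda}{4}\big(\mu_i(\mathbf f_t)-\mathbf q_t^\top\boldsymbol\mu(\mathbf f_t)\big)+\lambda^2 &&(4)\\
&\le e^{\lambda^2-\lambda d_t}. &&(5)
\end{aligned}
$$

Eq. (2) is the update rule, and Eq. (3) is convexity of $x\mapsto x^k$. Eq. (4) uses $|\ell_t(i)-\ell_t(j)|\le1$ and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. Eq. (5) uses Eq. (1) and $1+x\le e^x$.

Thus the potential

$$W_t=\frac{e^{\lambda(d_1+\dots+d_t)}}{q_{t+1}(i)^k}$$

satisfies $\mathbb E_t[W_t]\le e^{\lambda^2}W_{t-1}$. It starts at $W_0=n^k=e^{m\eta\lambda}\le e^{m\lambda^2}$, so $\mathbb E[W_m]\le e^{2m\lambda^2}$.

Now suppose $\mu_i(\hat{\mathbf p})<\mathtt{Perf}^*-12\lambda$. As $\hat{\mathbf p}$ is the average of the $\mathbf f_t$, this means $d_1+\dots+d_m>3m\lambda$. Since $q_{m+1}(i)\le1$, it forces $W_m>e^{3m\lambda^2}$. By Markov's inequality, that event has probability at most $e^{-m\lambda^2}=\delta/n$. Summing over the $n$ objectives proves the theorem. ∎

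**Remark (other learning rates).** The proof used only that $\lambda\ge\eta$, that $n^{\lambda/\eta}\le e^{m\lambda^2}$, and that $e^{-m\lambda^2}\le\delta/n$. For any $\eta>0$ it therefore gives error at most $12\lambda$, where

$$\lambda=\max\left\{\eta,\ \frac{\ln n}{\eta m},\ \sqrt{\frac{\ln(n/\delta)}{m}}\right\}.$$

The tuning of Freund and Schapire (1997) is $\eta=\ln\big(1+\sqrt{2(\ln n)/m}\big)$. It is within a factor $\sqrt2$ of ours in the nontrivial range $\ln n\le m$, so Theorem 1 holds for it with $17$ in place of $12$.

## 5. Lower bound

We now prove Theorem 2. Let $K=\lfloor n/2\rfloor\ge n/3$ and $\gamma=\min\{1,\sqrt{\ln(n/\delta)/m}\}$.

For $\boldsymbol\theta\in\mathbb R^K$ with $\|\boldsymbol\theta\|_1\le1$, define an instance as follows. Draw $\mathbf x$ uniformly from $\{-1,1\}^K$, and then draw $y\in\{-1,1\}$ with probability $\frac12(1+y\,\boldsymbol\theta^\top\mathbf x)$. The context matrix is

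$$\mathbf R=\begin{pmatrix}\mathbf x^\top&-\mathbf x^\top\\-\mathbf x^\top&\mathbf x^\top\end{pmatrix},$$

with a zero column appended if $n$ is odd. The mentor plays the first row if $y=1$ and the second row otherwise. Let $P_{\boldsymbol\theta}$ be the joint law of the sample and the learner's internal randomness.

**Step 1** *To each rule $\mathbf p$ corresponds a vector $\mathbf v(\mathbf p)$, not depending on $\boldsymbol\theta$, such that $\mathtt{Perf}^*-\mathtt{Perf}(\mathbf p)=\|\mathbf v(\mathbf p)-\boldsymbol\theta\|_\infty$.*

Let $h(\mathbf x)\in[-1,1]$ be the probability that $\mathbf p$ gives to the first row minus the probability it gives to the second, and put $\mathbf v=\mathbf v(\mathbf p)=\mathbb E[h(\mathbf x)\mathbf x]$. Since $\mathbb E[y\mathbf x]=\boldsymbol\theta$, we have $\boldsymbol\mu(\mathbf p)=(\mathbf v-\boldsymbol\theta,\ \boldsymbol\theta-\mathbf v)$, followed by a zero if $n$ is odd. Hence $\mathtt{Perf}(\mathbf p)=-\|\mathbf v-\boldsymbol\theta\|_\infty$. The rule with $h(\mathbf x)=\boldsymbol\theta^\top\mathbf x$ has $\mathbf v=\boldsymbol\theta$, so $\mathtt{Perf}^*=0$.

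**Step 2** *For some $\boldsymbol\theta$, the event $A_{\boldsymbol\theta}=\{\|\mathbf v(\hat{\mathbf p})-\boldsymbol\theta\|_\infty\le\gamma/25\}$ satisfies $P_{\boldsymbol\theta}(A_{\boldsymbol\theta})<1-\delta$.*

Let $\Theta=\{\frac{j\gamma}{12}\mathbf e_i: 1\le i\le K,\ 1\le j\le12\}$, where the $\mathbf e_i$ are the standard basis vectors. Then $|\Theta|=12K\ge4n$. Distinct points of $\Theta\cup\{\mathbf 0\}$ are at $\ell_\infty$ distance at least $\gamma/12$, so their events are disjoint.

If $P_{\mathbf 0}(A_{\mathbf 0})<1-\delta$, we are done. Otherwise, disjointness gives some $\boldsymbol\theta\in\Theta$ with $P_{\mathbf 0}(A_{\boldsymbol\theta})\le\delta/(4n)$. The density of $P_{\boldsymbol\theta}$ with respect to $P_{\mathbf 0}$ is $L=\prod_{t=1}^m(1+y_t\,\boldsymbol\theta^\top\mathbf x_t)$. Under $P_{\mathbf 0}$, all the labels and coordinates are independent uniform signs, so

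$$\mathbb E_{P_{\mathbf 0}}[L^2]=\big(1+\|\boldsymbol\theta\|_2^2\big)^m<e^{m\gamma^2}\le n/\delta .$$

By the Cauchy–Schwarz inequality,

$$P_{\boldsymbol\theta}(A_{\boldsymbol\theta})=\mathbb E_{P_{\mathbf 0}}\big[L\,\mathbf 1_{A_{\boldsymbol\theta}}\big]\le\sqrt{\mathbb E_{P_{\mathbf 0}}[L^2]\cdot\frac{\delta}{4n}}<\frac12\le1-\delta .$$

Steps 1 and 2 together prove Theorem 2. ∎

## 6. Conclusions and open questions

We have derived the main theorem of Agarwal et al. (2014) from one moment inequality for the weight of one objective. Regret bounds for `Hedge` and Azuma's inequality each rest on a second-order expansion of the exponential. Here that expansion is made once, jointly over the random example and an objective drawn from the current weights, and neither result is needed. A second-moment argument shows that the rate is optimal in $m$, $n$ and $\delta$.

Our proof uses the exact form of the exponential update, whereas the original argument accommodates any online learner with a comparable regret bound. It would be interesting to know which other learners admit an equally direct analysis. We have not optimized the constants, and leave the sharp leading constant open.
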